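\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\He}{He}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Minimax estimation with unobserved\\ cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leave-out and higher-order influence function estimators use degenerate U-statistics to remove bias. We show that their gains in rate can be unattainable, by any method, when the dependence network is not observed. The $n$ observations are identically distributed and have an unknown dependency graph with neighbourhoods of size at most $\eta$, where $2\le\eta\le n$. Consider the average treatment effect with bounded outcomes, overlap, $d$ covariates whose density is bounded above and below, and a propensity score and outcome regressions whose H\"older exponents sum to $s$. Its minimax error is of order $(\eta/n)^{1/2}+(\eta/n)^{s/(s+d)}$. Disjoint hidden pairs therefore raise the smoothness threshold for root-$n$ estimation from $d/2$ to $d$. The rate for pairs is unchanged if covariates and treatments are independent across units and each unit has at most one unobserved spillover partner. We also find the minimax rates for an instrumental variables estimand with many equally likely groups, and for the average of any continuous function of at most $n/\eta$ equally likely groups' success probabilities in $[1/4,3/4]$. Plug-in estimators attain both. For the expected conditional covariance, with uniform covariates and fixed $\eta$, we determine how the rate depends on the mixing coefficient and on the joint density of linked covariates. The lower bounds come from an exact observational equivalence constructed from the zeros of Hermite polynomials.
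\end{abstract}

\section{Introduction}

\subsection{Degenerate U-statistics and own-observation bias}

An estimator that substitutes $k$ estimated nuisance parameters into a nonlinear functional typically has a bias of order $k/n$. The bias comes from the diagonal of a double sum, where each observation meets itself. Deleting the diagonal leaves a second-order U-statistic
\[
S_n=\sum_{i\ne i'}H_n(X_i,X_{i'}).
\]
For an independent sample, the degenerate part of $S_n/n^2$ has mean zero and standard deviation of order $\sqrt k/n$.

The step from $k/n$ to $\sqrt k/n$ is behind several well-known methods. They include the optimal estimation of quadratic functionals (Bickel and Ritov, 1988), jackknife instrumental variables (Angrist et al., 1999; Chao et al., 2012), leave-out variance components (Kline et al., 2020) and bias correction with many covariates (Cattaneo et al., 2019).

The average treatment effect is a leading case. Let there be $d$ covariates, and let $s$ be the sum of the H\"older exponents of the propensity score and the outcome regression. An estimator with own-observation bias has to balance $k^{-s/d}$ against $k/n$, and reaches the root-$n$ rate when $s\ge d$ (Donald and Newey, 1994, for partially linear models; Newey and Robins, 2018). Higher-order influence functions reach it when $s>d/2$ (Robins et al., 2008, 2017; Liu, Mukherjee, Newey and Robins, 2017). Below $d/2$, Robins et al.\ (2009) prove the lower bound $n^{-2s/(2s+d)}$.

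\subsection{Unobserved cross-sectional dependence}

Economic units are often linked in ways that the data do not record. For sample means this does not affect the rate of estimation, provided neighbourhoods are bounded. Song (2016) and Leung (2022) develop inference that does not use the network. S\"avje et al.\ (2021) show that standard experimental estimators remain consistent under limited unknown interference. A recent study of two-sample testing with hidden pairing (arXiv:2612.23593) finds the usual root-$n$ detection rate in kernel mean distance. The impossibility results of Kojevnikov and Song (2023) concern large clusters, and the minimax results of Park and Jung (2026) take the dependency graph as known.

Our starting point is Liu (2026), who proves normal approximations for degenerate U-statistics under cross-sectional dependence and points out that they do not require the economic distance to be observed. This suggests that the methods above might survive an unobserved network too. However, the degenerate limit theorem there centres $S_n$ at its expectation, which involves the unknown joint laws of linked units. In the accompanying specification test, that expectation is controlled by assuming bounded joint densities of the covariates. We ask whether some other estimator could dispense with such information.

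\subsection{Results and method}

The answer is negative, even if the sample consists of independent pairs and only the pairing is unknown. Table~\ref{tab} gives the rates in that case. The theorems for the first, third and fourth rows cover every neighbourhood bound $2\le\eta\le n$, with $n/\eta$ in place of $n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Target & Independent sample & Hidden pairs (minimax)\\
\midrule
Average treatment effect & $n^{-1/2}$ if $s>d/2$ & $n^{-1/2}+n^{-s/(s+d)}$\\
Expected conditional covariance & $n^{-1/2}+n^{-2s/(2s+d)}$ & $n^{-1/2}+n^{-s/(s+d)}$\\
Mean square of $k\le n/2$ group means & $n^{-1/2}$ & $n^{-1/2}+k/n$\\
IV estimand, $k$ groups, strength $\mu^2$ & $1\wedge(\mu^{-1}+\sqrt k\,\mu^{-2})$ & $1\wedge(\mu^{-1}+k\mu^{-2})$\\
\bottomrule
\end{tabular}
\caption{Rates attainable under independence, and minimax rates with hidden pairs. Outcomes are bounded. The models are given in Assumptions~\ref{a:ate}--\ref{a:iv}.}
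\label{tab}
\end{table}

For the expected conditional covariance, hiding the pairs has exactly the effect of replacing $d$ by $2d$. The third row is one case of Theorem~\ref{t:add}, which shows that a plug-in estimator is minimax, up to universal constants, for every continuous additive functional of the group means. In that model no form of bias correction improves the worst-case rate.

The closest lower bounds in spirit are those of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024); see also Liu, Mukherjee and Robins (2026). They show that first-order estimators are minimax for independent data when the analyst has no structural information about the nuisance functions. Here the smoothness classes are known, and the obstruction is the dependence.

The proof has two steps. First, we give the $\ell$th pair a covariance proportional to the square of the $\ell$th positive zero of the $n$th Hermite polynomial. The law of the shuffled sample then solves a heat-type equation exactly, with the marginal law as the space variable and the pair covariance as time. Second, we integrate this equation over a box. This produces two compactly supported priors that disagree about the target and give the same distribution to the data. No normal approximation is used and no logarithmic factor is lost, even when the two nuisance functions have different smoothness.

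Several ingredients have precedents. A formal Gaussian mixture of Poisson laws counts singletons and pairs (Kemp and Kemp, 1966), and the corresponding point processes are the Gauss--Poisson processes (Milne and Westcott, 1972). Hermite polynomials are the matching polynomials of complete graphs (Heilmann and Lieb, 1972). The heat equation is a known cause of weak identification in Gaussian mixtures (Ho and Nguyen, 2016). Our perturbations of the nuisance functions follow Robins et al.\ (2009), and our upper bounds use standard series arguments. The new elements are the finite-sample equivalence and the minimax rates that it yields.

\subsection*{Overview}
Section~\ref{s:model} describes the sampling model and the functionals. Section~\ref{s:theory} states the equivalence and the rates. Section~\ref{s:app} treats unobserved spillovers, and Section~\ref{s:conc} concludes. All proofs are in the Appendix.

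\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Each theorem says what its constants depend on. For $\alpha>0$, the norm $\|\cdot\|_{C^\alpha}$ on $[0,1]^d$ is the maximum of the supremum norms of the derivatives of order at most $q=\lceil\alpha\rceil-1$ and the $(\alpha-q)$-H\"older constants of those of order $q$. Total variation distance is $d_{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$. The mixing coefficient $\beta(X,X')$ is the total variation distance between the law of $(X,X')$ and the product of its marginals. Finally, $\osc g=\sup g-\inf g$.

\section{Model setup}\label{s:model}

\subsection{Model for cross-sectional dependence}

A graph on $[n]$ is a \emph{dependency graph} for $X_1,\dots,X_n$ if $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ are independent whenever $I$ and $I'$ are disjoint and no edge joins them. The neighbourhood of a node consists of the node and those linked to it.

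\begin{assumption}\label{a:dep}
Each $X_i$ has law $P$. The sample has a dependency graph whose neighbourhoods have at most $\eta$ elements, where $\eta\in[n]$.
\end{assumption}

Let $\cQ_n(P,\eta)$ be the set of joint laws satisfying Assumption~\ref{a:dep}. For a functional $\psi$ on a class $\cP$ of marginal laws, the minimax risk is
\[
R_n(\psi,\eta)=\inf_{\hat\psi}\ \sup_{P\in\cP}\ \sup_{Q\in\cQ_n(P,\eta)}\E_Q|\hat\psi(X_1,\dots,X_n)-\psi(P)|.
\]
The estimator may use $\eta$ and $\cP$, but not the graph. Independent sampling is the case $\eta=1$. Let $R_n^{\rm obs}(\psi,\eta)$ be the largest minimax risk over all admissible graphs when the graph is known.

\begin{lemma}\label{l:red}
For every $\psi$ and $\cP$, $R_n^{\rm obs}(\psi,\eta)=R_{\lceil n/\eta\rceil}(\psi,1)$. If $\eta\ge2$, then
\[
R_n(\psi,\eta)\ge R_{n'}(\psi,2),\qquad\text{where}\quad n'=\big\lceil n/\lfloor\eta/2\rfloor\big\rceil\le 4n/\eta .
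\]
\end{lemma}

An observed network thus only changes the effective sample size. Any further loss is the cost of not observing it.

\subsection{Examples}

\begin{example}[Missing household identifiers]
A survey samples independent households of one or two adults and releases individual records in arbitrary order. If the individuals have a common marginal law, Assumption~\ref{a:dep} holds with $\eta=2$.
\end{example}

\begin{example}[Mixing in an economic distance]\label{e:mix}
Give partners distance one and all other distinct units infinite distance. Independent pairs then satisfy the dependence conditions of Liu (2026), with $\eta_m\le2$ and with all $\beta$-mixing coefficients equal to zero beyond distance one. Our lower bounds therefore apply to every mixing class that allows arbitrary dependence within unknown pairs.
\end{example}

\subsection{Functionals}

Fix $d\ge1$, $s_1,s_2>0$ and $M\ge4$, and put $s=s_1+s_2$. Each of the next four assumptions defines a class $\cP$ and a functional on it.

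\begin{assumption}[Average treatment effect]\label{a:ate}
$X=(Z,A,Y)\in[0,1]^d\times\{0,1\}\times[-1,1]$, and $Z$ has a density with values in $[M^{-1},M]$. The functions $\pi(z)=\E[A\mid Z=z]$ and $r_a(z)=\E[Y\mid A=a,Z=z]$ satisfy $M^{-1}\le\pi\le1-M^{-1}$, $\|\pi\|_{C^{s_1}}\le M$ and $\|r_0\|_{C^{s_2}}\vee\|r_1\|_{C^{s_2}}\le M$. The target is $\tau(P)=\E[r_1(Z)-r_0(Z)]$.
\end{assumption}

Below, $r_A(z)=\E[A\mid Z=z]$ and $r_Y(z)=\E[Y\mid Z=z]$.

\begin{assumption}[Expected conditional covariance]\label{a:ecc}
$X=(Z,A,Y)\in[0,1]^d\times[-1,1]^2$, $Z$ is uniform, $\|r_A\|_{C^{s_1}}\le M$ and $\|r_Y\|_{C^{s_2}}\le M$. The target is $\psi_{\rm cov}(P)=\E\Cov(A,Y\mid Z)$.
\end{assumption}

\begin{assumption}[Additive functionals]\label{a:add}
$X=(Z,Y)\in[k]\times\{0,1\}$, $Z$ is uniform, and $r_Y$ takes values in $J=[1/4,3/4]$. For a given continuous $f:J\to\mathbb R$, the target is $\psi_f(P)=k^{-1}\sum_jf(r_Y(j))$.
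\end{assumption}

\begin{assumption}[Many instruments]\label{a:iv}
$X=(Z,A,Y)\in[k]\times[-1,1]^2$, $k$ is even and $Z$ is uniform. For a given $\rho\in(0,1/8]$, $\Var r_A(Z)\ge\rho^2$ and $\Var r_Y(Z)\le\Var r_A(Z)$. The target is $\gamma(P)=\Cov(r_A(Z),r_Y(Z))/\Var r_A(Z)$.
\end{assumption}

The last target is the population two-stage least squares coefficient with group indicators as instruments. Treatment effects are not assumed to be constant.

\section{Theoretical results}\label{s:theory}

\subsection{An exact observational equivalence}

\begin{assumption}\label{a:cells}
$P_0$ is a probability measure on $\cX$, and $C_1,\dots,C_k$ is a partition of $\cX$ into cells with $P_0(C_j)=1/k$. The measurable functions $\varphi_j,\chi_j:\cX\to[-1,1]$ vanish outside $C_j$ and have mean zero under $P_0$. The numbers $\eps_1,\eps_2\in(0,1/4]$ satisfy
\[
T:=\eps_1\eps_2\le \frac{k}{32n}.
\]
\end{assumption}

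Let $\Theta=[0,\eps_1]\times[0,\eps_2]\times[0,T]$, and write $x\sim x'$ if $x$ and $x'$ lie in the same cell. For $\theta=(u_j,v_j,t_j)_{j\le k}\in\Theta^k$, define
\begin{align*}
p_\theta(x)&=1+\sum_j\{u_j\varphi_j(x)+v_j\chi_j(x)\},\\
\kappa_\theta(x,x')&=\sum_jt_j\{\varphi_j(x)\chi_j(x')+\chi_j(x)\varphi_j(x')\}+2T\Big(\ind{x\sim x'}-\frac1k\Big).
\end{align*}
Let $P_\theta$ have density $p_\theta$ with respect to $P_0$. Let $\xi_1,\dots,\xi_{\lfloor n/2\rfloor}$ be the positive zeros of the Hermite polynomial $\He_n(x)=(-1)^ne^{x^2/2}(d/dx)^ne^{-x^2/2}$. Draw $\lfloor n/2\rfloor$ independent pairs, the $\ell$th with density
\begin{equation}\label{e:pair}
p_\theta(x)p_\theta(x')+\xi_\ell^2\,\kappa_\theta(x,x')
\end{equation}
with respect to $P_0\otimes P_0$. If $n$ is odd, add an independent draw from $P_\theta$. List the $n$ observations in uniformly random order, and call the resulting law $Q_\theta$.

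Let $U,V,W$ be independent and uniform on $[0,\eps_1]$, $[0,\eps_2]$ and $[0,T]$. Define two priors on $\Theta$, each an equally weighted mixture of the laws of three random vectors:
\begin{equation}\label{e:priors}
\begin{array}{llll}
\nu_0:&(U,V,T),&(\eps_1,0,W),&(0,\eps_2,W);\\[2pt]
\nu_1:&(U,V,0),&(\eps_1,\eps_2,W),&(0,0,W).
\end{array}
\end{equation}

\begin{theorem}\label{t:eq}
Under Assumption~\ref{a:cells}, the following hold.
\begin{enumerate}
\item[(i)] Each function \eqref{e:pair} is the density of a law with both marginals equal to $P_\theta$. This law is within total variation distance $12nT/k$ of $P_\theta\otimes P_\theta$. In particular, $Q_\theta$ is an average of members of $\cQ_n(P_\theta,2)$.
\item[(ii)] $\displaystyle\int Q_\theta\,d\nu_0^{\otimes k}(\theta)=\int Q_\theta\,d\nu_1^{\otimes k}(\theta)$.
\item[(iii)] Suppose $\psi(P_\theta)=k^{-1}\sum_jg(u_j,v_j)$, with $g$ continuous on $[0,\eps_1]\times[0,\eps_2]$. Put $\Delta g=g(\eps_1,\eps_2)-g(\eps_1,0)-g(0,\eps_2)+g(0,0)$. Then every estimator satisfies
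\[
\sup_{\theta}\E_{Q_\theta}|\hat\psi-\psi(P_\theta)|\ge\frac{|\Delta g|}{6}-\frac{\osc g}{2\sqrt k}.
\]
\end{enumerate}
\end{theorem}

The sample size restricts only the product $\eps_1\eps_2$. One of the two perturbations may therefore be much larger than the sampling error $\sqrt{k/n}$ within a cell. This freedom is what gives sharp rates when $s_1\ne s_2$.

\subsection{Smooth nuisance functions}

Our main result concerns the average treatment effect.

\begin{theorem}\label{t:ate}
Under Assumptions~\ref{a:dep} and \ref{a:ate}, for all $2\le\eta\le n$,
\[
R_n(\tau,\eta)\asymp\Big(\frac\eta n\Big)^{1/2}+\Big(\frac\eta n\Big)^{s/(s+d)},
\]
with constants depending only on $(d,s_1,s_2,M)$. A piecewise polynomial plug-in estimator attains this rate. The lower bound holds even if $Y$ is binary and $Z$ is known to be uniform.
\end{theorem}

For fixed $\eta\ge2$, root-$n$ estimation is thus possible if and only if $s\ge d$. When $d/2<s<d$, Lemma~\ref{l:red} and the results cited in the Introduction give a root-$n$ estimator if the network is observed. Theorem~\ref{t:ate} shows that none exists otherwise. For example, with three covariates and Lipschitz nuisance functions, hiding the pairs slows the rate from $n^{-1/2}$ to $n^{-2/5}$.

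When $s_1=s_2$, the term $n^{-s/(s+d)}$ is the square of the nonparametric regression rate. In that case, the requirement in double machine learning that the two nuisance rates multiply to at most $n^{-1/2}$ (Chernozhukov et al., 2018) is necessary for any root-$n$ estimator to exist.

The next result shows how much has to be known about linked pairs for a degenerate U-statistic to help.

\begin{theorem}\label{t:ecc}
Let Assumptions~\ref{a:dep} and \ref{a:ecc} hold with $\eta\ge2$, and let $\beta\in(0,1]$ and $\Lambda\in[1,\infty]$. Restrict the joint laws so that, for all $i\ne i'$, $\beta(X_i,X_{i'})\le\beta$ and $(Z_i,Z_{i'})$ has a density bounded by $\Lambda$. The second restriction is void if $\Lambda=\infty$. Then the minimax risk for $\psi_{\rm cov}$ is of order
\[
n^{-1/2}+n^{-2s/(2s+d)}+\min\Big\{\frac\Lambda n,\ \Big(\frac\beta n\Big)^{s/(s+d)}\Big\},
\]
with constants depending only on $(d,s_1,s_2,M,\eta)$. A second-order U-statistic attains this rate.
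\end{theorem}

The first two terms form the minimax rate under independence. For $d/2\le s<d$, root-$n$ estimation is possible exactly when
\[
\min\{\Lambda n^{-1/2},\ \beta\,n^{(d-s)/(2s)}\}=O(1).
\]
So a joint density condition of the type used by Liu (2026) has a sharp threshold in this problem. With $\beta=1$, the bound may grow like $\sqrt n$ and no faster. Without a density bound, even a mixing coefficient that tends to zero can rule out the root-$n$ rate.

\subsection{Many groups}

For $f$ on $J$, define the moduli of smoothness
\begin{align*}
\omega_1(f,\delta)&=\sup|f(x+h)-f(x)|,\\
\omega_2(f,\delta)&=\sup|f(x+2h)-2f(x+h)+f(x)|,
\end{align*}
where the suprema are over $0\le h\le\delta$ and all arguments lie in $J$.

\begin{theorem}\label{t:add}
Let Assumptions~\ref{a:dep} and \ref{a:add} hold, with $\eta\ge2$ and $\delta:=\sqrt{\eta k/n}\le1$. For every continuous $f$,
\[
R_n(\psi_f,\eta)\asymp\omega_2(f,\delta)+\frac{\omega_1(f,\delta)}{\sqrt k},
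\]
with universal constants. The rate is attained by $k^{-1}\sum_jf(\hat r_Y(j))$, where $\hat r_Y(j)=(k/n)\sum_iY_i\ind{Z_i=j}$ and $f$ is extended to $\mathbb R$ by the reflection described in Appendix~\ref{ap:add}.
\end{theorem}

The first term is the usual bound on the bias of a plug-in estimator. Under independence it can often be reduced, by U-statistics for polynomials or by polynomial approximation for nonsmooth functions (as in Cai and Low, 2011). With hidden pairs its order cannot be reduced for any $f$. For $f(x)=x^2$ the risk is of order $\sqrt{\eta/n}+\eta k/n$. For $f(x)=|x-1/2|$ it is of order $\sqrt{\eta k/n}$.

\begin{theorem}\label{t:iv}
Let Assumptions~\ref{a:dep} and \ref{a:iv} hold with $\eta\ge2$, and put $\mu^2=n\rho^2/\eta$. Then
\[
R_n(\gamma,\eta)\asymp1\wedge\Big(\frac1\mu+\frac k{\mu^2}\Big),
\]
with universal constants. A truncated plug-in ratio attains this rate.
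\end{theorem}

Uniform consistency therefore requires $\mu^2/k\to\infty$, which is the classical condition for two-stage least squares. The weaker condition $\mu^2/\sqrt k\to\infty$ from the literature on many weak instruments (Chao et al., 2012; Mikusheva and Sun, 2022) is not enough for any estimator of $\gamma$.

\section{Application: treatment effects with unobserved spillovers}\label{s:app}

In the construction behind Theorem~\ref{t:ate}, partners have dependent covariates. The conclusion does not rely on this. We now let units with independent covariates choose partners afterwards. As in Kojevnikov et al.\ (2021) and the extension to random distances in Liu (2026), we condition on the formation of the network.

\begin{assumption}\label{a:spill}
There are a law $P$ satisfying Assumption~\ref{a:ate}, a $\sigma$-algebra $\cH$, and an $\cH$-measurable partition of $[n]$ into blocks of size at most two, such that:
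\begin{enumerate}
\item[(i)] $Z_1,\dots,Z_n$ are $\cH$-measurable and i.i.d.\ with the covariate law of $P$;
\item[(ii)] given $\cH$, the blocks of observations are independent, and so are $A_1,\dots,A_n$;
\item[(iii)] given $\cH$, $(A_i,Y_i)$ has law $P(\,\cdot\mid Z=Z_i)$.
\end{enumerate}
Only $(Z_i,A_i,Y_i)_{i\le n}$ is observed.
\end{assumption}

Such data can be generated by potential outcomes $Y_i(a,a')$ that depend on a unit's own treatment and on that of its partner $i'$, and that are independent of all treatments given $\cH$. Treatment is then unconfounded, and
\[
\tau(P)=\E[Y_i(1,A_{i'})-Y_i(0,A_{i'})],
\]
with the second argument omitted for units without a partner. This is the population version of the expected average treatment effect of S\"avje et al.\ (2021).

\begin{theorem}\label{t:spill}
For $n\ge2$, the minimax risk for $\tau$ over all samples satisfying Assumption~\ref{a:spill} is of order $n^{-1/2}+n^{-s/(s+d)}$, with constants depending only on $(d,s_1,s_2,M)$.
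\end{theorem}

If the propensity score is known, inverse probability weighting has risk $O(n^{-1/2})$ in this model without any smoothness, by Lemma~\ref{l:var}. Unknown spillovers from one partner therefore leave the rate unchanged in a randomised experiment. In an observational study, they double the smoothness threshold for that rate.

\section{Conclusion}\label{s:conc}

Degenerate U-statistics can be asymptotically normal under unobserved dependence and still fail to remove own-observation bias. In the models studied here, no estimator removes it in the worst case, unless more is known about the links. Observing the network restores the rates of an independent sample of size $n/\eta$. For the expected conditional covariance and fixed $\eta$, a suitable bound on the joint density of linked covariates or on the mixing coefficient does the same.

The results have limits. The lower bounds for treatment effects use correlation between one unit's treatment and its partner's outcome, so they do not cover models that exclude it. Theorem~\ref{t:iv} does not cover the submodel with constant treatment effects. We also leave open the dependence on growing $\eta$ in Theorem~\ref{t:ecc}.

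\appendix
\section{Proofs}

\subsection{Lemmas}

For finite signed measures $F$ on $\cX^p$ and $G$ on $\cX^q$, let $FG$ be the average of $F\otimes G$ over all permutations of the $p+q$ coordinates. On permutation-invariant measures this product is bilinear, commutative and associative. A product of probability measures is the law of independent blocks whose members are listed in uniformly random order.

For a finite signed measure $P$ on $\cX$ and a symmetric finite signed measure $K$ on $\cX^2$, define
\[
\mathsf Q_n(P,K)=P^{\,n-2\lfloor n/2\rfloor}\prod_{\ell=1}^{\lfloor n/2\rfloor}(P^2+\xi_\ell^2K).
\]
The next lemma is the basis of the new lower bounds.

\begin{lemma}\label{l:heat}
The zeros of $\He_n$ satisfy $\xi_\ell^2\le4n$. For finite signed measures $\Phi,\Psi$ on $\cX$, the measure-valued polynomial
\[
\mathsf q(u,v,t)=\mathsf Q_n(P+u\Phi+v\Psi,\ K+2t\,\Phi\Psi)
\]
satisfies $\partial_t\mathsf q=\partial_u\partial_v\mathsf q$. Consequently $\int\mathsf q\,d\nu_0=\int\mathsf q\,d\nu_1$.
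\end{lemma}

\begin{proof}
By the recurrence $\He_{n+1}(x)=x\He_n(x)-n\He_{n-1}(x)$, the zeros of $\He_n$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. They are real and simple. Each row sum is at most $2\sqrt n$, which gives the bound. Moreover,
\[
\He_n(x)=\sum_{q=0}^{\lfloor n/2\rfloor}(-1)^qa_qx^{n-2q}=x^{n-2\lfloor n/2\rfloor}\prod_\ell(x^2-\xi_\ell^2),
\qquad a_q=\frac{n!}{2^qq!\,(n-2q)!}.
\]
Hence $a_q$ is the $q$th elementary symmetric polynomial in the $\xi_\ell^2$. Expanding the product that defines $\mathsf Q_n$ gives
\[
\mathsf Q_n(P,K)=\sum_qa_qK^qP^{n-2q}.
\]
Write $\bar P=P+u\Phi+v\Psi$ and $\bar K=K+2t\Phi\Psi$. With sums over $0\le q<\lfloor n/2\rfloor$,
\begin{align*}
\partial_t\mathsf q&=\sum_q2(q+1)a_{q+1}\,\Phi\Psi\bar K^q\bar P^{n-2q-2},\\
\partial_u\partial_v\mathsf q&=\sum_q(n-2q)(n-2q-1)a_q\,\Phi\Psi\bar K^q\bar P^{n-2q-2}.
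\end{align*}
The coefficients agree, so the differential equation holds. Integrate it over $\Theta$ and divide by $T=\eps_1\eps_2$. This gives
\begin{multline*}
\E[\mathsf q(U,V,T)-\mathsf q(U,V,0)]\\
=\E[\mathsf q(\eps_1,\eps_2,W)-\mathsf q(\eps_1,0,W)-\mathsf q(0,\eps_2,W)+\mathsf q(0,0,W)].
\end{multline*}
Move each negative term to the other side and divide by three.
\end{proof}

We also use a form of the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7).

\begin{lemma}\label{l:fuzzy}
For $b=0,1$, suppose that a prior gives the data the law $\bar Q_b$, and that under this prior $\E|\psi-m_b|\le\sigma$ for a constant $m_b$. Then every estimator has Bayes risk at least
\[
\tfrac12|m_1-m_0|\{1-d_{TV}(\bar Q_0,\bar Q_1)\}-\sigma
\]
under one of the two priors.
\end{lemma}

\begin{proof}
The risk under prior $b$ is at least $\int|\hat\psi-m_b|\,d(\bar Q_0\wedge\bar Q_1)-\sigma$. Average over $b$, and use $|\hat\psi-m_0|+|\hat\psi-m_1|\ge|m_1-m_0|$.
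\end{proof}

In particular, if $\sigma=0$ and the Kullback--Leibler divergence between the two laws is at most $1/2$, Pinsker's inequality gives the lower bound $|m_1-m_0|/4$. We call this the \emph{two-point bound}.

\begin{lemma}\label{l:var}
Under Assumption~\ref{a:dep}, $\Var(n^{-1}\sum_iw(X_i))\le(\eta/n)\E_Pw^2$ for every $w\in L^2(P)$. Under Assumption~\ref{a:spill}, the same holds with $\eta=2$.
\end{lemma}

\begin{proof}
In the first case, at most $n\eta$ covariances are nonzero, and each is at most $\E_Pw^2$. In the second case, conditioning on $\cH$ gives
\[
\Var\sum_iw(X_i)\le2n\E_P\Var_P(w\mid Z)+n\Var_P\E_P[w\mid Z]\le2n\E_Pw^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:red}]
Given the graph, greedy selection finds $\lceil n/\eta\rceil$ mutually unlinked nodes. Their observations are i.i.d., so $R_n^{\rm obs}(\psi,\eta)\le R_{\lceil n/\eta\rceil}(\psi,1)$. For the reverse inequality, repeat each of $\lceil n/\eta\rceil$ independent draws $\eta$ times and keep the first $n$ entries.

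For the last claim, repeat each observation of a sample from $\cQ_{n'}(P,2)$ a total of $\lfloor\eta/2\rfloor$ times and keep the first $n$ entries. The resulting law belongs to $\cQ_n(P,\eta)$, and the operation does not use the graph. Finally, $n'\le3n/\eta+1\le4n/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:eq}}

(i) The cells are disjoint, so $p_\theta\ge1/2$. The first sum in $\kappa_\theta$ is at most $2T\ind{x\sim x'}$ in absolute value. Hence $\kappa_\theta\ge-2T/k$, and \eqref{e:pair} is at least $1/4-8nT/k\ge0$. The function $\kappa_\theta$ integrates to zero in either argument, so both marginals are $P_\theta$. Its $L^1(P_0\otimes P_0)$ norm is at most $2T/k+4T/k$. The total variation distance is therefore at most $\frac12\cdot4n\cdot6T/k$. Given the random order, the sample has a law in $\cQ_n(P_\theta,2)$.

(ii) We have $Q_\theta=\mathsf Q_n(P_\theta,K_\theta)$, where $K_\theta$ has density $\kappa_\theta$. Fix all coordinates of $\theta$ except $(u_j,v_j,t_j)$. As a function of these three, $Q_\theta$ has the form in Lemma~\ref{l:heat}, with $d\Phi=\varphi_j\,dP_0$ and $d\Psi=\chi_j\,dP_0$. Replacing $\nu_0$ by $\nu_1$ in cell $j$ thus leaves the mixture unchanged. Do this for $j=1,\dots,k$ in turn.

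(iii) By \eqref{e:priors},
\begin{equation}\label{e:gap}
\int g\,d\nu_1-\int g\,d\nu_0=\Delta g/3 .
\end{equation}
Under either product prior, $\psi(P_\theta)$ has standard deviation at most $\osc g/(2\sqrt k)$. Apply Lemma~\ref{l:fuzzy} and part (ii).\qed

\subsection{Proof of Theorem~\ref{t:ate}}\label{ap:ate}

For an integer $L$, divide $[0,1]^d$ into $k=L^d$ cubes $D_j$ of side $h=1/L$, with lower corners $z_j$.

\paragraph{Upper bound.}
We estimate $\E r_1(Z)$. The other term is treated in the same way, with $1-A$ in place of $A$. Let $e(z)$ be the vector of monomials of degree at most $\lceil s_1\vee s_2\rceil$, and put $e_j(z)=e((z-z_j)/h)\ind{z\in D_j}$. Define
\begin{gather*}
w_j(X)=\big(e_j(Z),\ AYe_j(Z),\ Ae_j(Z)e_j(Z)^\top\big),\\
m_j=k\E w_j(X),\qquad\hat m_j=\frac kn\sum_iw_j(X_i).
\end{gather*}
The entries of $m_j$ are bounded by $M$. Its matrix component is at least $M^{-2}\int_{[0,1]^d}ee^\top$ in the positive definite order. Thus all the $m_j$ lie in a compact set, independent of $k$ and $P$, near which the map $(x,y,G)\mapsto x^\top G^{-1}y$ is smooth. Multiplying by a smooth cutoff gives a function $F$ that agrees with this map on the compact set and has globally bounded first and second derivatives. Our estimator is $k^{-1}\sum_jF(\hat m_j)$.

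Let $\Pi$ be the projection onto the span of the entries of the $e_j$, for the inner product $\langle f_1,f_2\rangle=\E[\pi(Z)f_1(Z)f_2(Z)]$. The normal equations give $k^{-1}\sum_jF(m_j)=\E\,\Pi r_1(Z)$. Therefore
\[
\E r_1(Z)-\frac1k\sum_jF(m_j)=\Big\langle\frac1\pi,\ r_1-\Pi r_1\Big\rangle=\Big\langle\frac1\pi-\Pi\frac1\pi,\ r_1-\Pi r_1\Big\rangle .
\]
Since $\|1/\pi\|_{C^{s_1}}\lesssim1$, Taylor approximation on each cube and the Cauchy--Schwarz inequality bound this in absolute value by $Ch^s$.

Next, expand $F$ about each $m_j$. This gives
\[
\frac1k\sum_j\{F(\hat m_j)-F(m_j)\}=\frac1n\sum_i\{w(X_i)-\E_Pw\}+O\Big(\frac1k\sum_j|\hat m_j-m_j|^2\Big),
\]
where $w=\sum_j\nabla F(m_j)\cdot w_j$. The function $w$ is bounded, because at most one summand is nonzero at any point. Also $\E|w_j|^2\lesssim1/k$, so Lemma~\ref{l:var} gives $\E|\hat m_j-m_j|^2\lesssim\eta k/n$. The risk is thus at most a constant times
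\begin{equation}\label{e:upper}
h^s+\sqrt{\eta/n}+\eta h^{-d}/n .
\end{equation}
Take $L=\lceil(n/\eta)^{1/(s+d)}\rceil$.

\paragraph{Lower bound.}
By Lemma~\ref{l:red}, it is enough to treat $\eta=2$. Under $P_0$, let $Z$, $A$ and $Y$ be independent and uniform on $[0,1]^d$, $\{0,1\}$ and $\{-1,1\}$. The law with $P_0$-density $1+ay/(2\sqrt n)$ belongs to the model and has $\tau=1/(2\sqrt n)$. For independent samples, its divergence from $P_0$ is at most $1/4$ in total. The two-point bound gives the term $n^{-1/2}$.

Fix a nonzero smooth function $B$ with compact support in $(0,1)^d$, $|B|\le1$ and $\int B=0$. Put $B_j(z)=B((z-z_j)/h)$ and
\begin{gather*}
C_j=\{z\in D_j\},\qquad\varphi_j=B_j(z)(2a-1),\qquad\chi_j=B_j(z)\,ay,\\
L=100\vee\lceil n^{1/(s+d)}\rceil,\qquad\eps_1=c_0h^{s_1},\qquad\eps_2=c_0h^{s_2},
\end{gather*}
where $0<c_0\le1/8$. Since $h^{s+d}\le1/n$,
\begin{equation}\label{e:T}
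T=c_0^2h^s\le k/(64n),
\end{equation}
and Assumption~\ref{a:cells} holds. Under $P_\theta$ the covariate is uniform, and on $D_j$
\[
\pi=\frac{1+u_jB_j}2,\qquad r_0=0,\qquad r_1=\frac{v_jB_j}{1+u_jB_j}.
\]
For $0\le u\le1/4$, the functions $B/(1+uB)$ have a common compact support in $(0,1)^d$, and their derivatives of each order are uniformly bounded. Rescaling gives $\|r_1\|_{C^{s_2}}\lesssim\eps_2h^{-s_2}=c_0$. Likewise $\|\pi-1/2\|_{C^{s_1}}\lesssim c_0$. So for small enough $c_0$, every $P_\theta$ satisfies Assumption~\ref{a:ate}.

We have $\tau(P_\theta)=k^{-1}\sum_jg(u_j,v_j)$, where, because $\int B=0$,
\[
g(u,v)=v\int\frac{B}{1+uB}=-uv\int\frac{B^2}{1+uB}.
\]
It follows that
\begin{equation}\label{e:g}
|\Delta g|\ge\tfrac45T\int B^2,\qquad\osc g\le\tfrac43T\int B^2 .
\end{equation}
As $k\ge100$, Theorem~\ref{t:eq} gives a risk of at least $\frac1{15}T\int B^2\asymp n^{-s/(s+d)}$.\qed

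\subsection{Proof of Theorem~\ref{t:ecc}}

We keep the cubes and the functions $B_j$ of Appendix~\ref{ap:ate}, and choose $L$ afresh in each step.

\paragraph{Upper bound.}
Now let $\Pi(z,z')$ be the kernel of the projection onto the same piecewise polynomials in $L^2([0,1]^d)$. It is bounded by $Ck$, and it vanishes unless $z$ and $z'$ lie in the same cube. Put $H(x,x')=\frac12(ay'+a'y)\Pi(z,z')$ and
\[
\hat\psi=\frac1n\sum_iA_iY_i-\frac1{n(n-1)}\sum_{i\ne i'}H(X_i,X_{i'}).
\]
Let $H_1(x)=\int H(x,\cdot)\,dP$ and $H_0=\int H_1\,dP$. Both are bounded by a constant. We have $\psi_{\rm cov}=\E[AY]-\int r_Ar_Y$ and
\[
\Big|\int r_Ar_Y-H_0\Big|=\Big|\int(r_A-\Pi r_A)(r_Y-\Pi r_Y)\Big|\lesssim k^{-s/d}.
\]
By Lemma~\ref{l:var}, the linear terms in the Hoeffding decomposition of $\hat\psi$ contribute $O(n^{-1/2})$ to the risk. It remains to bound the sum of the terms
\[
H^*_{ii'}=H(X_i,X_{i'})-H_1(X_i)-H_1(X_{i'})+H_0 .
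\]

There are at most $n\eta$ ordered linked pairs. Such a pair falls in a common cube with probability at most $(\Lambda/k)\wedge(1/k+\beta)$. Hence $\E|H^*_{ii'}|\lesssim1+(\Lambda\wedge\beta k)$.

For an unlinked pair, $\E(H^*_{ii'})^2\lesssim k$. Take two unlinked pairs $(i_1,i_2)$ and $(i_3,i_4)$. If $i_3$ is outside the neighbourhoods of $i_1$ and $i_2$, then $X_{i_3}$ is independent of $(X_{i_1},X_{i_2},X_{i_4})$, and $\E H^*_{i_1i_2}H^*_{i_3i_4}=0$ by degeneracy. The same applies to $i_4$. At most $4n^2\eta^2$ products remain, each with expectation $O(k)$ by the Cauchy--Schwarz inequality.

The risk is therefore at most a constant times
\[
n^{-1/2}+k^{-s/d}+\sqrt k/n+(\Lambda\wedge\beta k)/n .
\]
Put $k_1=n^{2d/(2s+d)}$ and $k_2=(n/\beta)^{d/(s+d)}$. Taking $k\asymp k_1$ gives the stated rate with last term $\Lambda/n$. Taking $k\asymp k_1\wedge k_2$ gives it with last term $(\beta/n)^{s/(s+d)}$. Use the better choice.

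\paragraph{Lower bound: the third term.}
If $\Lambda<2$, this term is dominated by the first, so assume $\Lambda\ge2$. Under $P_0$, let $Z$ be uniform and let $A$ and $Y$ be uniform signs, all independent. Take
\[
\varphi_j=B_j(z)a,\qquad\chi_j=B_j(z)y,\qquad L=100\vee\lceil(n/\beta)^{1/(s+d)}\rceil .
\]
Set $\eps_2=c_0h^{s_2}$, and choose $\eps_1\le c_0h^{s_1}$ so that
\[
T=c_0^2h^s\wedge\frac{\Lambda-1}{8n}.
\]
Then $T\le\beta k/(64n)$. By Theorem~\ref{t:eq}(i), every pair has mixing coefficient at most $\beta$. Integrating \eqref{e:pair} over $(a,y,a',y')$ shows that its covariate density is at most $1+8nT\le\Lambda$. So, given the random order, the sample satisfies both restrictions.

On $D_j$ we have $r_A=u_jB_j$ and $r_Y=v_jB_j$, which satisfy Assumption~\ref{a:ecc} for small $c_0$. Also $\E[AY]=0$. Hence $g(u,v)=-uv\int B^2$, and Theorem~\ref{t:eq}(iii) gives a risk of at least $(\frac16-\frac1{20})T\int B^2$. This has the order of the third term.

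\paragraph{Lower bound: the first two terms.}
These hold for independent samples, and the second is due to Robins et al.\ (2009). We include the argument for our class. The density $1+ay/(2\sqrt n)$ and the two-point bound give $n^{-1/2}$. This dominates the second term if $s\ge d/2$.

Let $s<d/2$ and $L=\lceil n^{2/(2s+d)}\rceil$, so that $k\ge n$. Take $\eps_1=c_0h^{s_1}$ and $\eps_2=c_0h^{s_2}$. With independent uniform signs $\zeta_j$, consider the two priors $(u_j,v_j)=\zeta_j(\eps_1,\pm\eps_2)$ on the densities $1+\sum_jB_j(z)(u_ja+v_jy)$. Under them, $\psi_{\rm cov}=\mp T\int B^2$.

Given the covariates, the cubes are independent under each mixture. The signs of the $N$ observations in $D_j$ have density $\lambda(\eps_1,\pm\eps_2)$ relative to uniform signs, where
\[
\lambda(u,v)=\frac12\sum_{\zeta=\pm1}\ \prod_{i:Z_i\in D_j}\{1+\zeta B_j(Z_i)(uA_i+vY_i)\}\ge2^{-N}.
\]
Since $\lambda(0,v)=\lambda(0,-v)$,
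\[
|\lambda(\eps_1,\eps_2)-\lambda(\eps_1,-\eps_2)|=\Big|\int_0^{\eps_1}\!\!\int_{-\eps_2}^{\eps_2}\partial_u\partial_v\lambda\,dv\,du\Big|\le2TN(N-1)(3/2)^N .
\]
The conditional $\chi^2$ divergence in this cube is therefore at most $CT^2N(N-1)5^N$. As $N$ is binomial with parameters $n$ and $1/k$, and $k\ge n$, we have $\E[N(N-1)5^N]\le25e^4n^2/k^2$. The total Kullback--Leibler divergence is then at most $CT^2n^2/k\le Cc_0^4$. For small $c_0$, the two-point bound gives a risk of order at least $T\asymp n^{-2s/(2s+d)}$.\qed

\subsection{Proof of Theorem~\ref{t:add}}\label{ap:add}

Write $\omega_q=\omega_q(f,\delta)$. We use the elementary inequalities $\omega_2\le2\omega_1$ and $\omega_q(f,Nh)\le N^q\omega_q(f,h)$ for integers $N\ge1$. We also use the equivalence between moduli of smoothness and $K$-functionals (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). It provides a function $\tilde f$ on $J$ with a Lipschitz derivative such that
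\begin{equation}\label{e:K}
\|f-\tilde f\|_\infty+\delta^2\|\tilde f''\|_\infty\le C\omega_2,
\end{equation}
where $C$ is universal.

\paragraph{Upper bound.}
After adding an affine function and enlarging $C$, we may assume that $\tilde f=f$ at both endpoints of $J$. Every $x\in J$ has a point of $J$ at distance $\delta/4$. Taylor's formula between these two points and \eqref{e:K} give $\delta\|\tilde f'\|_\infty\lesssim\omega_1+\omega_2\lesssim\omega_1$.

Let $f_0$ be the affine function that agrees with $f$ at the endpoints. Extend $f$ to $\mathbb R$ by requiring $f-f_0$ to be odd about both endpoints, and hence periodic. Extend $\tilde f$ in the same way. The extended $\tilde f$ still has a Lipschitz derivative, and the supremum norms of $f-\tilde f$, $\tilde f'$ and $\tilde f''$ are unchanged.

Put $w(z,y)=\tilde f'(r_Y(z))\,y$. By Taylor's formula, the absolute error of the plug-in estimator is at most
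\[
2\|f-\tilde f\|_\infty+\Big|\frac1n\sum_iw(X_i)-\E_Pw\Big|+\frac{\|\tilde f''\|_\infty}{2k}\sum_j\{\hat r_Y(j)-r_Y(j)\}^2 .
\]
Lemma~\ref{l:var} gives $\E\{\hat r_Y(j)-r_Y(j)\}^2\le\delta^2$. It also bounds the expectation of the middle term by $\|\tilde f'\|_\infty\delta/\sqrt k$. The risk is thus $O(\omega_2+\omega_1/\sqrt k)$.

\paragraph{Lower bound.}
By Lemma~\ref{l:red}, we may work with pairs and sample size $n'\le4k/\delta^2$. First compare independent samples with $r_Y\equiv x$ and $r_Y\equiv x'$, where $x,x'\in J$ and $|x-x'|\le\delta/(8\sqrt k)$. Their divergence is at most $\frac{16}3n'(x-x')^2\le\frac13$. The two-point bound gives
\begin{equation}\label{e:w1}
R_n(\psi_f,\eta)\ge\tfrac14\,\omega_1\big(f,\delta/(8\sqrt k)\big)\gtrsim\omega_1/\sqrt k .
\end{equation}

Next take $0<h\le\delta/48$ and $x$ with $x,x+2h\in J$. Let $P_0$ have $r_Y\equiv x$, and put
\[
C_j=\{z=j\},\qquad\varphi_j=\chi_j=\ind{z=j}\,\frac{y-x}{4x(1-x)},\qquad\eps_1=\eps_2=4h .
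\]
These functions are bounded by one, and $T\le\delta^2/144\le k/(32n')$. So Assumption~\ref{a:cells} holds at sample size $n'$. Under $P_\theta$, $r_Y(j)=x+(u_j+v_j)/4\in J$. Thus $g(u,v)=f(x+(u+v)/4)$, with
\[
\Delta g=f(x+2h)-2f(x+h)+f(x),\qquad\osc g\le\omega_1 .
\]
Apply Theorem~\ref{t:eq}(iii) and take the supremum over $x$ and $h$. This gives
\[
R_n(\psi_f,\eta)\ge\frac{\omega_2}{6\cdot48^2}-\frac{\omega_1}{2\sqrt k}.
\]
Together with \eqref{e:w1}, it shows that $\omega_2\lesssim R_n(\psi_f,\eta)$ as well.\qed

\subsection{Proof of Theorem~\ref{t:iv}}

For $x,y\in\mathbb R^k$ with averages $\bar x,\bar y$, put $\langle x,y\rangle=k^{-1}\sum_j(x_j-\bar x)(y_j-\bar y)$. Then $\gamma=N/D$, where $N=\langle r_A,r_Y\rangle$ and $D=\langle r_A,r_A\rangle\ge\rho^2$. The assumptions imply $|\gamma|\le1$.

\paragraph{Upper bound.}
Define $\hat r_Y$ as in Theorem~\ref{t:add}, and $\hat r_A$ likewise. Let $\hat N$ and $\hat D$ be the corresponding plug-in estimators. Let $\hat\gamma$ be $\hat N/\hat D$ truncated to $[-1,1]$, with $\hat\gamma=0$ if $\hat D=0$. We have
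\[
\hat N-N=\langle\hat r_A-r_A,r_Y\rangle+\langle r_A,\hat r_Y-r_Y\rangle+\langle\hat r_A-r_A,\hat r_Y-r_Y\rangle .
\]
The first two terms are centred sample means of functions with second moment at most $D$. By Lemma~\ref{l:var} and the Cauchy--Schwarz inequality,
\[
\E|\hat N-N|\le2\sqrt{D\eta/n}+\eta k/n .
\]
The same bound holds for $\E|\hat D-D|$. Considering separately whether $|\hat D-D|\ge D/2$ or not, we obtain
\[
|\hat\gamma-\gamma|\le2\wedge\frac{4(|\hat N-N|+|\hat D-D|)}{D}.
\]
Take expectations and use $D\ge\rho^2$.

\paragraph{Lower bound.}
Again we work with pairs and sample size $n'\le4n/\eta$. Put $B(z)=(-1)^z$, and let $P_0$ have density $p_0=1+\rho B(z)a$ relative to the uniform law on $[k]\times\{-1,1\}^2$. Compare independent samples from $p_0$ and from $p_0+vB(z)y$, where $v=\rho\wedge(2\sqrt{n'})^{-1}$. Both laws belong to the model, and their targets are $0$ and $v/\rho$. The divergence is at most $n'v^2/(1-\rho)\le1/2$. Hence
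\begin{equation}\label{e:ivpar}
R_n(\gamma,\eta)\gtrsim1\wedge\mu^{-1}.
\end{equation}

Now apply Theorem~\ref{t:eq} to the $k/2$ cells $C_j=\{z\in\{2j-1,2j\}\}$, with
\[
\varphi_j=\ind{x\in C_j}\frac{B(z)a}{2p_0},\quad\chi_j=\ind{x\in C_j}\frac{B(z)y}{2p_0},\quad
\eps_1=2\rho,\quad\eps_2=2\rho\wedge\frac{k}{128\,n'\rho}.
\]
Then $T=4\rho^2\wedge k/(64n')$, and Assumption~\ref{a:cells} holds. On $C_j$ we have $r_A=(\rho+u_j/2)B$ and $r_Y=(v_j/2)B$. Both have mean zero, and $|r_Y|\le\rho\le|r_A|\le2\rho$. So every $P_\theta$ belongs to the model.

The quantities $N$ and $D$ are the averages over cells of $(\rho+u_j/2)v_j/2\in[0,T/2]$ and $(\rho+u_j/2)^2\in[\rho^2,4\rho^2]$. By \eqref{e:gap}, the prior means of $N$ satisfy $\bar N_1-\bar N_0=T/12$, and $D$ has the same mean $\bar D$ under both priors. Under prior $b$, independence across cells gives
\[
\E\Big|\frac ND-\frac{\bar N_b}{\bar D}\Big|\le\frac{\E|N-\bar N_b|}{\rho^2}+\frac{T\,\E|D-\bar D|}{2\rho^4}\le\frac{CT}{\rho^2\sqrt k}.
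\]
Theorem~\ref{t:eq}(ii) and Lemma~\ref{l:fuzzy} now yield
\[
R_n(\gamma,\eta)\ge\frac T{\rho^2}\Big(\frac1{96}-\frac C{\sqrt k}\Big).
\]
Since $T/\rho^2\gtrsim1\wedge(k/\mu^2)$, the risk is at least of order $1\wedge(k/\mu^2)$ once $k$ exceeds a universal constant. For smaller $k$, this bound follows from \eqref{e:ivpar}. Combining it with \eqref{e:ivpar} completes the proof.\qed

\subsection{Proof of Theorem~\ref{t:spill}}

The proof of \eqref{e:upper} used only the marginal laws and Lemma~\ref{l:var}, so the upper bound carries over. Independent samples satisfy Assumption~\ref{a:spill}, which gives the lower bound $n^{-1/2}$. It is therefore enough to prove the other lower bound for large $n$.

Take $P_0,C_j,\varphi_j,\chi_j,\eps_1,\eps_2$ and $k$ from the lower bound in Appendix~\ref{ap:ate}. Let $P_{0,j}$ and $P_{\theta,j}$ be $P_0$ and $P_\theta$ conditioned on $C_j$. Put $d\Phi_j=\varphi_j\,dP_{0,j}$ and $d\Psi_j=\chi_j\,dP_{0,j}$, so that $P_{\theta,j}=P_{0,j}+u_j\Phi_j+v_j\Psi_j$.

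Assign the $n$ units to cells independently and uniformly, and let $N_j$ be the number in cell $j$. Given the assignment, generate the cells independently. If $N_j>2n/k$, draw independent observations from $P_{\theta,j}$. Otherwise, draw them from
\[
\mathsf Q_{N_j}(P_{\theta,j},\ 2t_j\Phi_j\Psi_j),
\]
realised as independent blocks in random order. The $\ell$th pair in this cell has density
\begin{equation}\label{e:pair2}
p_\theta(x)p_\theta(x')+\xi_\ell^2t_j\{\varphi_j(x)\chi_j(x')+\chi_j(x)\varphi_j(x')\}
\end{equation}
with respect to $P_{0,j}\otimes P_{0,j}$, where $\xi_\ell$ is now a zero of $\He_{N_j}$. By \eqref{e:T}, the second term is at most $8N_jT\le1/4$ in absolute value. Hence \eqref{e:pair2} is nonnegative.

We check Assumption~\ref{a:spill}, with $\cH$ generated by the covariates and the random orders. The second term of \eqref{e:pair2} vanishes when averaged over $(y,y')$, because $\chi_j$ is odd in $y$. Given the assignment and the orders, the vectors $(Z_i,A_i)$ are therefore independent, each with its law under $P_\theta$ conditioned on its cell. This gives (i) and the independence of treatments in (ii). The blocks are independent by construction, and they remain so after conditioning on their covariates. The second term of \eqref{e:pair2} also vanishes when averaged over $(a',y')$, for all fixed $x$ and $z'$. This gives (iii).

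Let $E$ be the event that $N_j\le2n/k$ for every $j$. The law of the assignment does not depend on $\theta$. Given an assignment in $E$, Lemma~\ref{l:heat}, applied in each cell, shows that $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$ give the data the same law. By the binomial Chernoff bound, the two mixtures are thus within total variation distance
\[
\Pr(E^c)\le k\exp\{-n/(3k)\}.
\]
This tends to zero, since $k\asymp n^{d/(s+d)}$. Lemma~\ref{l:fuzzy}, \eqref{e:gap} and \eqref{e:g} give a risk of at least $(\frac2{15}-o(1))\,T\int B^2$, which is of order $n^{-s/(s+d)}$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

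Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Cattaneo, M., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86.

Chao, J., Swanson, N., Hausman, J., Newey, W. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

DeVore, R. and Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

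Donald, S. and Newey, W. (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} 50.

Heilmann, O. and Lieb, E. (1972). Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics} 25.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Annals of Statistics} 44.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kemp, A. and Kemp, C. (1966). An alternative derivation of the Hermite distribution. \emph{Biometrika} 53.

Kline, P., Saggio, R. and S\o lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.

Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{Journal of Econometrics} 237.

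Leung, M. (2022). Dependence-robust inference using resampled statistics. \emph{Journal of Applied Econometrics} 37.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R. and Robins, J. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. \emph{Journal of Econometrics} 258, 106325. arXiv:2411.16978.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.

Milne, R. and Westcott, M. (1972). Further results for Gauss--Poisson processes. \emph{Advances in Applied Probability} 4.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

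Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics} 45.

S\"avje, F., Aronow, P. and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} 49.

Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.

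Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\emph{Two-sample testing with hidden pairing: calibration and detection} (2026). arXiv:2612.23593.
\par\endgroup
\end{document}
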